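\documentclass[aps,pra,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,hyperref}
\newcommand{\T}{\mathcal{T}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\IC}{\mathrm{IC}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\pf}{\medskip\noindent\textit{Proof:} }

\begin{document}

\title{Which theories obey Pienaar's fine-grained inequality?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pienaar used an entropic inequality, conditioned on the values of a parentless node, to show that three six-node causal graphs (\#15, 16 and 20 of Henson, Lal and Pusey) constrain classical correlations beyond conditional independence. We ask which physical theories obey it. We first find all linear inequalities of this kind for the three graphs, for any number of values of the conditioning node and unrestricted finite alphabets. We then prove that a generalised probabilistic theory with classical control obeys them all if and only if it obeys information causality for two, possibly correlated, data items. On \#16 and \#20, Pienaar's original inequality is by itself equivalent to that principle. A graph with $n$ receivers gives the same equivalence for $n$ items. Finally, we prove that almost-quantum correlations obey the two-item principle, so neither they nor quantum theory can violate any of these inequalities on the three graphs. For $n\geq2$ independent items, almost-quantum correlations exceed the information causality bound by at most a factor $n/2$, and this factor is optimal. Three receivers are therefore the fewest for which our inequality excludes some of them.
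\end{abstract}

\maketitle

\section{Introduction}

An inequality derived from a causal graph rests on two premises: the graph, and the physics of its hidden nodes. When the inequality is violated and the graph is trusted, the physics must be at fault. It is less often clear which feature of the physics has failed.

Henson, Lal and Pusey (HLP) \cite{HLP} called a graph \textit{interesting} if its classical models obey constraints beyond conditional independence. Among graphs of up to six nodes they left three undecided, numbered \#15, 16 and 20. Pienaar \cite{PIE} settled these by conditioning on the individual values of a parentless node $A$, a technique related to that of Braunstein and Caves \cite{BC}. Writing $I_a$ for mutual information given $A=a$, his \textit{fine-grained} inequality is
\begin{equation}\label{eq:P}
I_0(E:D)-I_0(F:D)+I_1(F:D)-I_1(E:D)\leq H(D).
\end{equation}
The graphs were also treated by inflation in Ref.~\cite{WSF}. These works needed only a violating probability distribution, whether or not any physical theory produces it. Here we ask which theories obey \eqref{eq:P}, and which obey all the other fine-grained inequalities of the three graphs.

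The answer is a familiar principle. \textit{Information causality} (IC) \cite{IC} says that a message of $m$ bits cannot make more than $m$ bits of a sender's data available to a receiver, summed over the items that he might ask for. We use its form for correlated data \cite{CMG,JMG,GM}. We show that a theory obeys the fine-grained inequalities of any one of the three graphs exactly when it obeys IC for two items. This is not apparent from the graphs. The node $D$, which will play the part of the message, has no children. It may also measure two non-classical sources jointly, whereas IC speaks only of correlations between two laboratories.

The closest earlier work is that of Weilenmann and Colbeck \cite{WC}. For the bilocal graph, they derived quantum inequalities from the properties of the von Neumann entropy and exhibited a box-world violation. Their Eq.~(21) is our Eq.~\eqref{eq:15}, and their Eq.~(20) is the case of our Eq.~\eqref{eq:16} without the arrow $E\to F$. We prove that these inequalities are complete for Pienaar's graphs, and we identify the theories in which they hold, without assigning any entropy to a non-classical system. IC has previously been written as an entropic inequality for a different graph, in which the message reaches the receiver \cite{CMG}.

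We then apply the criterion to \textit{almost-quantum} correlations \cite{AQ}. Numerical evidence suggested that they obey IC, but Das Bhowmik and Banik \cite{DB} have shown that they violate it without bound. Chaturvedi and Paw{\l}owski \cite{CP} showed the same for every finite level of the Navascu\'es--Pironio--Ac\'in hierarchy. Other post-quantum correlations are known to obey IC \cite{PW}. We find exactly how the almost-quantum violation depends on the number $n$ of items. There is none for $n=2$, and for independent items the optimal violation factor is $n/2$.

Sec.~\ref{sec:def} fixes the setting. Sec.~\ref{sec:cones} lists all the inequalities, Sec.~\ref{sec:equiv} proves the equivalence with IC, and Sec.~\ref{sec:aq} treats almost-quantum correlations. Sec.~\ref{sec:end} concludes. The construction attaining $n/2$ is in the Appendix.

\section{Definitions and statement of the problem}\label{sec:def}

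Observed variables have finite alphabets of arbitrary size, logarithms are to base 2, and $X_{<j}$ stands for $X_1\dots X_{j-1}$.

\head{Definition 1: theories.} A \textit{theory} $\T$ is a generalised probabilistic theory, as in Ref.~\cite{HLP}, with classical control. We use only the following features.
\begin{itemize}
\item[(i)] Finite classical systems, including shared randomness, are available.
\item[(ii)] Independent copies of any state can be prepared, and their subsystems regrouped.
\item[(iii)] Which systems a node measures, and how, may depend on classical data at that node.
\item[(iv)] Ignoring the outcome of a measurement is the same as discarding the measured systems. In particular, there is no signalling.
\end{itemize}
A \textit{box} of $\T$ is a distribution $P(m,y|x,i)$ obtained by local measurements, with settings $x$ and $i$, on a bipartite state.

\head{Definition 2: the graphs.} The observed nodes are $A,D,E,F$ and the hidden sources are $B,C$. All three graphs contain the arrows $C\to D$, $C\to E$, $B\to D$, $B\to F$ and $A\to E$. The remaining arrows are
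\[
G_{15}:\ A\to F;\qquad G_{16}:\ A\to F,\ E\to F;\qquad G_{20}:\ E\to F
\]
(compare Appendix D of Ref.~\cite{WSF}). All our statements refer to these edge sets. More generally, for $n\geq2$ the graph $\Gamma_n$ has observed nodes $A,D,E_1,\dots,E_n$, hidden sources $C_1,\dots,C_n$, and arrows $C_j\to D$, $C_j\to E_j$, $A\to E_j$ and $E_i\to E_j$ for $i<j$. We call the $E_j$ \textit{receivers}. Thus $\Gamma_2=G_{16}$.

\medskip
In a \textit{$\T$-model}, each source emits a bipartite state of $\T$. Each observed node measures the systems it receives, in a way that may depend on its observed parents.

\head{Definition 3: fine-grained cones.} Let $A$ take $k\geq 2$ values. The \textit{fine-grained entropy vector} of a model lists the Shannon entropies $H_a(S):=H(S|A=a)$, for all $a$ and all $S\subseteq\{D,E,F\}$. The closed convex cone generated by these vectors, over all $\T$-models on $G$, is denoted $\K_\T(G,k)$. For classical theory we write $\K_{\rm cl}(G,k)$.

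\medskip
So $\K_\T=\K_{\rm cl}$ means that $\T$ obeys every homogeneous linear inequality in the $H_a(S)$ that holds classically. The following \textit{basic constraints} hold in every theory: each $H_a$ satisfies the polymatroidal axioms; $H_a(D)=H(D)$ does not depend on $a$; and, on $G_{15}$, $I_a(E:F)=0$.

The graphs $G_{16}$ and $G_{20}$ have the same fine-grained entropy vectors in every theory. A model on $G_{20}$ is also a model on $G_{16}$. Conversely, replacing the output $E$ by $(E,A)$ makes the arrow $A\to F$ unnecessary and changes no $H_a(S)$. This is the device behind Pienaar's ternary example. We need not discuss $G_{20}$ separately again.

\head{Definition 4: information causality.} In a \textit{protocol} with $n$ items, Alice and Bob share a state of $\T$. Alice holds data $X=(X_1,\dots,X_n)$ with an arbitrary joint distribution, independent of that state. She makes a measurement depending on $X$ and sends its outcome $M$, which has $\mu$ possible values. Bob is asked for one item $j$. He makes a measurement depending on $j$ and $M$, and obtains $Y_j$. The theory obeys $\IC_n$ if every such protocol satisfies
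\begin{equation}\label{eq:IC}
\I:=\sum_{j=1}^n I(X_j:MY_j|X_{<j})\leq\log\mu .
\end{equation}
A protocol is \textit{blind} if Bob's measurement does not depend on $M$. In that case $Y_j$ is independent of $X$.

\section{The complete set of fine-grained inequalities}\label{sec:cones}

\head{Theorem 1: the cones.} Let $k\geq2$. In each case below, $a,a',a''$ range over all values of $A$, not necessarily distinct.

(a) $\K_{\rm cl}(G_{16},k)$ is defined by the basic constraints and
\begin{equation}\label{eq:16}
I_a(E:D)+I_{a'}(F:D|E)\leq H(D).
\end{equation}

(b) $\K_{\rm cl}(G_{15},k)$ is defined by the basic constraints and
\begin{equation}\label{eq:15}
I_a(E:D)+I_{a'}(F:D)+I_{a''}(E:F|D)\leq H(D).
\end{equation}

(c) On $G_{15}$, every theory obeys
\begin{equation}\label{eq:ns}
I_a(E:D)+I_{a'}(F:D)\leq H(D).
\end{equation}
If $\T$ contains Popescu--Rohrlich (PR) boxes, the basic constraints and \eqref{eq:ns} define $\K_\T(G_{15},k)$.

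\pf We first check validity. Classically, data processing gives $I_a(E:D)\leq I(C:D)$ and
\[
I_{a'}(F:D|E)\leq I_{a'}(B:DE)\leq I(B:DC)=I(B:D|C).
\]
The two bounds sum to $I(BC:D)\leq H(D)$, which proves \eqref{eq:16}. On $G_{15}$, the terms of \eqref{eq:15} are at most $I(C:D)$, $I(B:D)$ and $I(C:B|D)$. These also sum to $I(BC:D)$. For \eqref{eq:ns}, give $E$ the setting $a$ and $F$ the setting $a'$ in the same run. Their outputs are independent, so $I(E:D)+I(F:D)\leq I(EF:D)\leq H(D)$.

The three claimed cones are rational and polyhedral, so it remains to realise their integer points. We use the standard decomposition of a three-variable polymatroid \cite{ZY}. Fix $a$, let $\iota=I_a(D:E)-I_a(D:E|F)$, and put
\[
g=\max(\iota,0),\qquad p=\max(-\iota,0),\qquad u_{VW}=I_a(V:W)-g
\]
for each pair $V,W\in\{D,E,F\}$. Since $\iota$ is symmetric in the three variables, $u_{VW}\geq 0$. Then $H_a$ is the entropy function of a collection of independent pieces:
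\begin{itemize}
\item $g$ uniform bits shared by all three variables;
\item $u_{VW}$ uniform bits shared by each pair;
\item $p$ \textit{parity triples}, each being three pairwise independent bits with sum zero;
\item $H_a(D|EF)$ bits private to $D$, and likewise for $E$ and $F$.
\end{itemize}
In particular, $I_a(E:D)=u_{DE}+g$ and $I_a(F:D|E)=u_{DF}+p$. In each construction below, $E$ and $F$ generate their private bits locally, and the bits of $D$ left unused in setting $a$ are its private bits.

(a) Let $C$ consist of $\alpha=\max_a I_a(E:D)$ uniform bits, let $B$ consist of $H(D)-\alpha$ uniform bits, and set $D=(C,B)$. In setting $a$, node $E$ outputs $u_{DE}+g$ bits of $C$ and $u_{EF}+p$ fresh bits. Node $F$ copies $g$ of the former and $u_{EF}$ of the latter. It also outputs $u_{DF}$ bits of $B$, and the sums of $p$ further bits of $B$ with the remaining fresh bits of $E$. By \eqref{eq:16}, $B$ is long enough.

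(b) Now $g=u_{EF}=0$ and $p=I_a(E:F|D)$. Take $C=(c,c')$, $B=(b,b')$ and $D=(c,b,c'\oplus b')$. Here $c$ has $\max_aI_a(E:D)$ bits, $b$ has $\max_aI_a(F:D)$ bits, and $c'\oplus b'$ makes up the rest of $H(D)$. By \eqref{eq:15}, $c'$ and $b'$ have at least $p$ bits in every setting. Node $E$ outputs $u_{DE}$ bits of $c$ and the first $p$ bits of $c'$. Node $F$ does the same with $u_{DF}$, $b$ and $b'$.

(c) Suppose $D$ shares a PR box with $E$ and a uniform bit $b$ with $F$. Node $D$ enters $b$ into the box and outputs the result $d$. Then $E$ can obtain $d$ by entering 0. Alternatively $E$ can obtain $d\oplus b$ by entering 1, which gives a parity triple if $F$ outputs $b$. Build $\alpha=\max_aI_a(E:D)$ bits of $D$ in this way, and the other $H(D)-\alpha$ with $E$ and $F$ exchanged. In setting $a$, use $u_{DE}$ bits of the first kind and $u_{DF}$ of the second as shared bits, which \eqref{eq:ns} permits. At least $p$ bits remain for parity triples. $\Box$

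\medskip
\textit{Remark 1:} On $G_{15}$, Pienaar's inequality follows from \eqref{eq:ns} and so holds in every theory. On $G_{16}$ it does not. Take one bit as in (c). For $A=0$, let $E=d$ and keep $F$ constant. For $A=1$, let $E=d\oplus b$ and $F=E\oplus b=d$. The left side of \eqref{eq:P} is then 2, while $H(D)=1$.

\textit{Remark 2:} The derivation in Ref.~\cite{PIE} uses $(D\perp F|BA)$, which is not a d-separation relation when $E\to F$ is present. Inequality \eqref{eq:P} nevertheless holds classically, because \eqref{eq:16} implies it. Indeed, $I_1(F:D)-I_1(E:D)\leq I_1(F:D|E)$.

\section{Fine-grained inequalities and information causality}\label{sec:equiv}

\subsection{Preliminaries}

No receiver in our graphs sees $D$. We therefore begin by showing that blind protocols capture all of IC.

\head{Lemma 2: blind protocols.}
(a) If $\T$ obeys $\IC_n$, then every blind protocol with constant $X_1$ satisfies
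\begin{equation}\label{eq:blind}
I(M:Y_1)+\sum_{j=2}^n I(X_j:MY_j|X_{<j})\leq H(M).
\end{equation}
(b) If every blind protocol with $n$ items satisfies $\I\leq H(M)$, then $\T$ obeys $\IC_n$.

\pf (a) Identify the messages with $\mathbb{Z}_\mu$. Replace $X_1$ by an independent uniform key in $\mathbb{Z}_\mu$, and let Alice send $M+X_1$. The terms of \eqref{eq:IC} with $j\geq2$ are unchanged. The first term becomes
\[
\log\mu+H(Y_1)-H(MY_1)=\log\mu-H(M)+I(M:Y_1).
\]
So \eqref{eq:IC} gives \eqref{eq:blind}.

(b) We use rejection sampling. Given any protocol, let the parties share $L$ copies of its state and independent uniform guesses $R_1,\dots,R_L$ of the message. Alice measures every copy using the same data $X$ and obtains $M_1,\dots,M_L$. She sends the least index $J$ with $M_J=R_J$, or $J=0$ if there is none. Bob measures copy $\ell$ as though the message were $R_\ell$, and keeps all outcomes and guesses. This protocol is blind.

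Given $X$, the copies match independently, each with probability $1/\mu$. Hence $J$ is independent of $X$. Given $J=\ell\geq1$, the data, $R_\ell$ and Bob's outcome on copy $\ell$ have the original distribution of $(X,M,Y_j)$. Also $J$ is a function of a geometric variable of mean $\mu$, so $H(J)\leq\log\mu+\log e$. The hypothesis thus gives $\Pr(J\geq1)\,\I\leq\log\mu+\log e$, and we let $L\to\infty$. Applying the result to $N$ independent repetitions of the original protocol gives $N\I\leq N\log\mu+\log e$ for every $N$. $\Box$

\medskip
The next lemma is the classical calculation behind position-based coding \cite{AJW}.

\head{Lemma 3: finding the marked sample.} Let $P(z,w)$ be a distribution and $Q(w|z)$ a conditional distribution that is positive wherever $P$ is. Put $\rho(z,w)=P(w|z)/Q(w|z)$. Let $J$ be uniform on $\{1,\dots,L\}$. Given $J$, draw $(Z,W_J)$ from $P$, and draw the other $W_\ell$ independently from $Q(\cdot|Z)$. Then
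\[
I(J:ZW_1\dots W_L)\geq\Ex_P\log\rho-\log\Big(1+\frac{\Ex_P\,\rho-1}{L}\Big).
\]

\pf Write $\rho_\ell=\rho(Z,W_\ell)$. The posterior probability of $J=\ell$ is $\rho_\ell/\sum_{\ell'}\rho_{\ell'}$. The mutual information is therefore $\Ex\log\rho_J-\Ex\log(L^{-1}\sum_\ell\rho_\ell)$. Apply Jensen's inequality to the second term, noting that each unmarked $\rho_\ell$ has mean 1. $\Box$

\subsection{Derivation of the equivalence}

\head{Theorem 4: $n$ receivers.} Let $n\geq2$. A theory $\T$ obeys $\IC_n$ if and only if every $\T$-model on $\Gamma_n$ satisfies
\begin{equation}\label{eq:chain}
\sum_{j=1}^n I_{a_j}(E_j:D|E_{<j})\leq H(D)
\end{equation}
for all values $a_1,\dots,a_n$ of $A$.

\pf Assume \eqref{eq:chain} and take a blind protocol. Write the data as $X_j=U_j(X_{<j})$, where $U_1,\dots,U_n$ are independent random function tables. Source $C_j$ sends $U_j$ to $D$ and to $E_j$. Source $C_1$ also carries the shared state of the protocol. Node $D$ computes $X$ and outputs $M$. When $A=j$, node $E_1$ outputs $(X_1,Y_j)$, and each later $E_i$ outputs $X_i$.

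Take $a_j=j$. Since $Y_j$ is independent of $X$, the $j$th term of \eqref{eq:chain} for $j\geq2$ is
\[
I(X_j:M|X_{<j}Y_j)=I(X_j:MY_j|X_{<j}).
\]
The first term is $I(X_1Y_1:M)\geq I(X_1:MY_1)$. Hence $\I\leq H(M)$, and Lemma 2(b) gives $\IC_n$.

Conversely, assume $\IC_n$ and take a model on $\Gamma_n$. We build a blind protocol whose data specify \textit{which copies of the sources Alice uses}. Prepare one copy of $C_1$. For each $j\geq2$, prepare one copy of $C_j$ for every label $(\ell_2,\dots,\ell_j)\in\{1,\dots,L\}^{j-1}$. The labels arrange the copies in a tree with root $C_1$. Alice holds the halves intended for $D$, and Bob holds the others.

Let $X_1$ be constant and let $X_2,\dots,X_n$ be independent and uniform on $\{1,\dots,L\}$. They select a path from the root to a leaf. Alice performs the measurement of $D$ on the $n$ copies along this path and sends $M=D$. When asked for item $j$, Bob measures the first $j$ levels of the tree in order. On each copy he uses the setting $a_j$, and he uses the outcomes at its ancestors in place of the earlier receivers' outputs. He keeps all outcomes as $Y_j$.

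We have $I(M:Y_1)=I_{a_1}(E_1:D)$. For $j\geq2$, condition on $X_{<j}$. Let $Z=(D,E_{<j})$, where $E_{<j}$ are the outcomes along the selected path. Let $W_\ell$ be the outcome on the copy labelled $(X_2,\dots,X_{j-1},\ell)$. Given $X_j$, the pair $(Z,W_{X_j})$ is distributed as in the model with $A=a_j$.

The other $W_\ell$ come from independent copies whose second halves Alice discards. Given $Z$, they are independent with law $P(E_j|E_{<j},A=a_j)$. This is because, once $D$ is ignored, the source $C_j$ is independent of $E_{<j}$. Lemma 3 now gives
\[
\liminf_{L\to\infty}I(X_j:MY_j|X_{<j})\geq I_{a_j}(E_j:D|E_{<j}).
\]
Substituting in \eqref{eq:blind} proves \eqref{eq:chain}. $\Box$

\medskip
We can now answer the question in the title.

\head{Theorem 5: the equivalence.} For any theory $\T$ and any $k\geq2$, the following are equivalent.
\begin{itemize}
\item[(i)] $\T$ obeys $\IC_2$.
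\item[(ii)] Every $\T$-model on $G_{16}$ satisfies Pienaar's inequality \eqref{eq:P}.
\item[(iii)] $\K_\T(G_{16},k)=\K_{\rm cl}(G_{16},k)$.
\item[(iv)] $\K_\T(G_{15},k)=\K_{\rm cl}(G_{15},k)$.
\end{itemize}
In (ii) and (iii), $G_{16}$ may be replaced by $G_{20}$.

\pf By Theorem 1, (iii) says that \eqref{eq:16} holds in $\T$, and (iv) says that \eqref{eq:15} does. A model with two values of $A$ extends to $k$ values by repeating a setting. Thus (i)$\Leftrightarrow$(iii) is Theorem 4 with $n=2$, and (iii)$\Rightarrow$(ii) is Remark 2.

(ii)$\Rightarrow$(iii). Given a model and values $a,a'$, define a new model. For $A=0$, run $E$ with setting $a$ and keep $F$ constant. For $A=1$, run the model with setting $a'$ and let the second receiver output $(E,F)$. For the new model, \eqref{eq:P} is exactly \eqref{eq:16}.

(iv)$\Rightarrow$(i). Use the first construction in the proof of Theorem 4, but let $F$ output $U_2$. The arrow $E\to F$ is then unused. Take $a=1$ and $a'=a''=2$ in \eqref{eq:15}. The first term is at least $I(X_1:MY_1)$. The other two sum to
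\[
I_2(F:DE)=I(U_2:MX_1Y_2)\geq I(X_2:MY_2|X_1).
\]
Lemma 2(b) gives $\IC_2$.

(i)$\Rightarrow$(iv). Take a model on $G_{15}$ and prepare $N$ copies of each source. Alice holds the halves intended for $D$, and Bob holds the rest. Let $X_1$ be constant and let $X_2=\sigma$ be a uniformly random permutation of $\{1,\dots,N\}$. Alice performs the measurement of $D$ on copy $i$ of $C$ together with copy $\sigma(i)$ of $B$, obtaining $d_i$. She sends the list twice, once in each order:
\[
M=(\mathbf d,\mathbf d'),\qquad \mathbf d=(d_1,\dots,d_N),\qquad d'_{\sigma(i)}=d_i .
\]
Each list is i.i.d., so $H(M)\leq2NH(D)$.

For item 1, Bob measures all the $E$-systems with setting $a$ and all the $F$-systems with setting $a'$. The resulting lists $\mathbf e,\mathbf f$ are independent, so
\begin{equation}\label{eq:s1}
I(M:Y_1)\geq I(\mathbf d:\mathbf e)+I(\mathbf d':\mathbf f)=N\big[I_a(E:D)+I_{a'}(F:D)\big].
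\end{equation}

For item 2, he uses the setting $a''$ throughout. The triples $(d_i,e_i,f_{\sigma(i)})$ are then i.i.d. and independent of $\sigma$, so $H(MY_2|\sigma)=NH_{a''}(DEF)$. Given these triples, $(\mathbf d',\mathbf f)$ is a uniformly random rearrangement of the pairs $(d_i,f_{\sigma(i)})$. It therefore depends on $(\mathbf d,\mathbf e)$ only through the empirical distribution of those pairs. This takes polynomially many values in $N$, so $I(\mathbf{de}:\mathbf d'\mathbf f)=O(\log N)$. It follows that
\begin{align}
I(\sigma:MY_2)&=N\big[H_{a''}(DE)+H_{a''}(DF)-H_{a''}(DEF)\big]-O(\log N)\nonumber\\
&=N\big[H(D)+I_{a''}(E:F|D)\big]-O(\log N).\label{eq:s2}
\end{align}
By \eqref{eq:blind}, the sum of \eqref{eq:s1} and \eqref{eq:s2} is at most $2NH(D)$. Dividing by $N$ and letting $N\to\infty$ gives \eqref{eq:15}. $\Box$

\subsection{Discussion}

Nothing was assumed about the joint measurement at $D$, which could be a post-quantum form of entanglement swapping. Theorem 5 shows that if such a measurement violates \eqref{eq:15}, it can be turned into a bipartite box that violates IC. Alice's setting for this box is her choice of how to pair up the sources.

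The equivalence also gives \eqref{eq:P} consequences for ordinary Bell tests. The following adapts the noisy-channel argument of Miklin and Paw{\l}owski \cite{MP}. See Ref.~\cite{GM} for stronger consequences of IC with noisy channels.

\head{Corollary 6.} If every $\T$-model on $G_{16}$ satisfies \eqref{eq:P}, then every box of $\T$ obeys Tsirelson's bound on the CHSH expression.

\pf By shared random relabelling, a box with CHSH value $4\eta$ yields one with uniform marginals and $\Pr(O\oplus Y=xi)=(1+\eta)/2$, where $O$ is Alice's outcome. Let her input $X_2$ be a uniform bit, and let Bob use $i=j-1$. Let $M$ equal $O$ with probability $(1+\epsilon)/2$ and its complement otherwise. Write $c(t)=1-h((1+t)/2)$, with $h$ the binary entropy. Then $I(O:M)=c(\epsilon)$ and $I(M:Y_1)=I(X_2:MY_2)=c(\eta\epsilon)$.

Take $N$ copies. By the strong functional representation lemma \cite{LEG}, $M^N$ can be generated as a function of $O^N$ and an independent finite variable $Z$, with
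\[
H(M^N|Z)\leq Nc(\epsilon)+\log(Nc(\epsilon)+1)+4 .
\]
Apply \eqref{eq:blind} for each value of $Z$ and average. Since $Z$ is independent of the inputs and outcomes of the boxes, removing the conditioning cannot increase the left side. Letting $N\to\infty$ gives $2c(\eta\epsilon)\leq c(\epsilon)$. As $\epsilon\to0$ this becomes $2\eta^2\leq1$. $\Box$

\section{Almost-quantum correlations}\label{sec:aq}

\head{Definition 5: almost-quantum boxes} \cite{AQ}. A box is \textit{almost quantum} if there are a unit vector $\psi$ and projective measurements $\{\Pi^x_m\}_m$, $\{\Theta^i_y\}_y$ on one Hilbert space such that
\[
\Pi^x_m\Theta^i_y\psi=\Theta^i_y\Pi^x_m\psi,\qquad P(m,y|x,i)=\langle\psi,\Pi^x_m\Theta^i_y\psi\rangle .
\]

Quantum boxes are almost quantum, and the almost-quantum set is closed under wirings \cite{AQ}. The box of a protocol has Alice's setting $x$ and Bob's setting $i=(j,m')$, where $m'$ is the message that he receives.

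\head{Theorem 7: two items, but not three.}
(a) Every two-item protocol with an almost-quantum box satisfies \eqref{eq:IC}.

(b) For $n\geq2$ independent items, every protocol with an almost-quantum box satisfies
\[
\sum_{j=1}^nI(X_j:MY_j)\leq\frac n2\log\mu .
\]
The factor $n/2$ cannot be reduced, even for blind protocols. For $n=3$, there is a protocol in which a 56-bit message makes the left side at least 57.

\pf (a) We use complex interpolation, a tool familiar from quantum entropy inequalities \cite{BEI}. Let $p(x)$ be the distribution of the data, restricted to its support, and put $v_{xm}=\Pi^x_m\psi$. Then $\|\Theta^i_yv_{xm}\|^2=P(m,y|x,i)$ and $\sum_m\|v_{xm}\|^2=1$.

Let $V$ and $W$ each be a linear combination of the projectors of one of Bob's measurements. Each commutes with $\Pi=\Pi^x_m$ on $\psi$, as does $W^\dagger$. Therefore
\begin{equation}\label{eq:key}
\langle v_{xm},WVv_{xm}\rangle=\langle\Pi W^\dagger\psi,\Pi V\psi\rangle=\langle\Pi W^\dagger\psi,V\psi\rangle=\langle v_{xm},WV\psi\rangle .
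\end{equation}

Let $P_j$ be the joint distribution of $(X,M,Y_j)$, and define positive operators
\[
V_{x_1m}=\sum_y\frac{P_1(x_1|m,y)}{\mu\,p(x_1)}\,\Theta^{(1,m)}_y,\qquad
W_{xm}=\sum_y\frac{P_2(x_2|x_1,m,y)}{p(x_2|x_1)}\,\Theta^{(2,m)}_y .
\]
Terms conditioned on impossible events are omitted. By construction,
\begin{equation}\label{eq:sums}
\sum_{x_2}p(x_2|x_1)W_{xm}\leq\mathbb{I},\qquad\sum_{x_1,m}p(x_1)V_{x_1m}\leq\mathbb{I}.
\end{equation}
Take powers and logarithms of these operators on their supports, and set
\[
\Phi(z)=\sum_{x,m}p(x)\,\big\langle v_{xm},W_{xm}^{z/2}\,V_{x_1m}^{z/2}\,v_{xm}\big\rangle .
\]
This function is entire, and it is bounded on the strip $0\leq\operatorname{Re}z\leq1$.

On $\operatorname{Re}z=0$ the powers are contractions, so $|\Phi|\leq1$. On $\operatorname{Re}z=1$, Eq.~\eqref{eq:key}, the Cauchy--Schwarz inequality and \eqref{eq:sums} give
\[
|\Phi(z)|^2\leq\sum_{x,m}p(x)\big\|W_{xm}^{z/2}V_{x_1m}^{z/2}\psi\big\|^2\leq\sum_{x_1,m}p(x_1)\big\|V_{x_1m}^{z/2}\psi\big\|^2\leq1 .
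\]
By the three-lines theorem, $|\Phi|\leq1$ on the whole strip.

The vector $v_{xm}$ lies in the supports of both $V_{x_1m}$ and $W_{xm}$, since it has no component along an outcome of probability zero. Hence $\Phi(0)=1$, and so $\operatorname{Re}\Phi'(0)\leq0$. Differentiating,
\[
\Phi'(0)=\frac12\sum_{x,m}p(x)\big\langle v_{xm},(\ln W_{xm}+\ln V_{x_1m})v_{xm}\big\rangle=\frac{\ln2}{2}\,(\I-\log\mu).
\]

(b) For $i\neq j$, apply (a) with $X_i$ as the first item and all remaining data as the second. By independence, $I(X_i:MY_i)+I(X_j:MY_j)\leq\log\mu$. Averaging over pairs gives the bound. Optimality and the example are proved in the Appendix. $\Box$

\medskip
For independent items, $\I\geq\sum_jI(X_j:MY_j)$. Combining Theorems 4, 5 and 7 gives the following.

\head{Corollary 8.} Suppose all boxes of $\T$ are almost quantum, as is the case in quantum theory. Then $\K_\T(G,k)=\K_{\rm cl}(G,k)$ for $G=G_{15},G_{16},G_{20}$ and all $k\geq2$. In contrast, one almost-quantum box and classical sources suffice to violate \eqref{eq:chain} on $\Gamma_3$.

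\medskip
The last claim uses the first construction in the proof of Theorem 4, applied to the blind protocol of Theorem 7(b).

\section{Conclusions}\label{sec:end}

Pienaar's inequality was introduced to identify graphs that might support a quantum-classical gap. On his three graphs, no homogeneous linear inequality among the entropies $H_a(S)$ that is valid for all alphabets can reveal such a gap. These inequalities test exactly whether a theory obeys information causality for two items. Each further receiver in $\Gamma_n$ corresponds to one further item. Almost-quantum correlations always pass the test with two receivers, and some of them fail it with three.

We have not determined the full cones of $\Gamma_n$ for $n\geq3$. It would be interesting to know whether they contain a quantum-classical gap, or an inequality that holds in quantum theory without following from information causality. Our results also leave open what can be gained by fine-graining on nodes that have parents, as proposed in Ref.~\cite{PIE}.

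\appendix*
\section{An almost-quantum box attaining the factor $n/2$}

The box hides each item under a pad, and the pads are pairwise independent. To certify that it is almost quantum, we truncate a likelihood ratio at degree two. This idea comes from pseudo-calibration in sum-of-squares lower bounds \cite{BHK}.

\head{The box.} Fix integers $n,t\geq2$ and $w\geq1$, and put
\[
\kappa=2^w,\qquad R=t\,n\tbinom n2\kappa,\qquad c=\big\lceil\log\big(t\,n^2\tbinom n2\big)\big\rceil .
\]
Let $\mathbb F$ be the field with $2^{w+c}\geq nR$ elements. Choose disjoint subsets $S_1,\dots,S_n\subseteq\mathbb F$ of size $R$, and a surjective $\mathbb F_2$-linear map $\phi:\mathbb F\to\mathbb F_2^w$. For $m=(m_0,m_1)\in\mathbb F_2^w\times\mathbb F$, let $h_s(m)=m_0+\phi(sm_1)$. If $m$ is uniform and $s\neq s'$, then $h_s(m)$ and $h_{s'}(m)$ are independent and uniform. Hence the functions $\chi_{s\gamma}(m)=(-1)^{\gamma\cdot h_s(m)}$, for $s\in\mathbb F$ and $0\neq\gamma\in\mathbb F_2^w$, are orthonormal and have mean zero.

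Alice's setting is $x=(x_1,\dots,x_n)\in(\mathbb F_2^w)^n$, and her outcome $m$ is uniform. Bob's setting is $j$, and his outcome is $y_j=(s,z)$ with $s$ uniform in $S_j$. With probability $1-1/t$ we set $z=x_j+h_s(m)$, and otherwise $z$ is uniform.

Let the items be independent and uniform, and let Alice send $m$. This takes $2w+c$ bits. Bob recovers $X_j$ as $z+h_s(m)$ with error probability at most $1/t$, so Fano's inequality gives
\[
\sum_jI(X_j:MY_j)\geq n\big[(1-1/t)w-1\big].
\]
Letting $w\to\infty$ and then $t\to\infty$, the ratio of this bound to $2w+c$ tends to $n/2$. For $n=3$, $t=6$ and $w=24$ we have $c=8$, which gives the values 56 and 57. It remains to show that the box is almost quantum.

\head{A sufficient condition.} Suppose there are vectors $\xi(x,m;j,y)$ such that:
\begin{itemize}
\item[(A1)] $\|\xi(x,m;j,y)\|^2=P(m,y|x,j)$;
\item[(A2)] two of them are orthogonal if they have the same $x$ and different $m$, or the same $j$ and different $y$;
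\item[(A3)] $\sum_m\xi$ does not depend on $x$, and $\sum_y\xi$ does not depend on $j$.
\end{itemize}
Put $\psi=\sum_{m,y}\xi$. Let $\Pi^x_m$ project onto the span of the vectors labelled $(x,m)$, and let $\Theta^j_y$ project onto the span of those labelled $(j,y)$. Assign any leftover subspace to one outcome. Then both orders of $\Pi^x_m$ and $\Theta^j_y$ send $\psi$ to $\xi(x,m;j,y)$, so the box is almost quantum (compare Lemma 3 of Ref.~\cite{AQ}).

\head{Basic estimates.} Fix $x$. Let $\Ex$ denote the uniform average over $(m,y_1,\dots,y_n)$, with a subscript when only some variables are averaged. The box has density $1+r_j$ with respect to the uniform distribution of $(m,y_j)$, where
\[
r_j(m,(s,z))=(1-1/t)\sum_{\gamma\neq0}(-1)^{\gamma\cdot(z+x_j)}\chi_{s\gamma}(m).
\]
From the definition of the box and the orthonormality of the $\chi_{s\gamma}$,
\begin{equation}\label{eq:r}
\Ex_{y_j}r_j=\Ex_mr_j=0,\quad\ \Ex_m[r_ir_j]=0\ \ (i\neq j),\quad\ \Ex_{y_j}r_j^2\leq\kappa,\quad\ \frac1t\leq1+r_j\leq\kappa .
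\end{equation}
For any Hilbert-space-valued function $\varphi(m)$, Parseval's identity in $z$ and Bessel's inequality in $m$ give
\begin{equation}\label{eq:bessel}
\Ex_{y_j}\big\|\Ex_m[\varphi\,r_j]\big\|^2\leq\frac1R\sum_{s\in S_j}\sum_{\gamma\neq0}\big\|\Ex_m[\varphi\chi_{s\gamma}]\big\|^2\leq\frac1R\,\Ex_m\|\varphi\|^2 .
\end{equation}

Let $P_x$ be the distribution with density $\prod_j(1+r_j)$. It has full support, and the $y_j$ are independent given $m$. Let $\mathcal W_x\subseteq L^2(P_x)$ be spanned by the real functions of a single pair $(m,y_j)$, and write $\|\cdot\|_x$ for its norm. Let $\mathcal H$ be the space of real functions of $(y_1,\dots,y_n)$ with the uniform measure. Let $\mathcal S$ be spanned by the functions of a single $y_j$. By \eqref{eq:r}, the $y_j$ are uniform and pairwise independent under $P_x$. So $\mathcal S$ is a subspace of both $\mathcal W_x$ and $\mathcal H$, with the same inner product.

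\head{A contraction.} Define $\Lambda_x:\mathcal W_x\to\mathcal H$ by
\[
\Lambda_xf=\Ex_m[fU],\qquad U=1+\sum_jr_j+\sum_{i<j}r_ir_j .
\]
Since $\Ex_mU=1$, the map $\Lambda_x$ is the identity on $\mathcal S$. Moreover,
\[
\langle\Lambda_xf,g\rangle=\langle f,g\rangle_x\qquad(f\in\mathcal W_x,\ g\in\mathcal S).
\]
Indeed, each term of $fg$ involves at most two of the $y_j$. The true density differs from $U$ by products of three or more distinct $r_j$, and these average to zero against such a term. Thus $\Lambda_x$ maps the orthogonal complement of $\mathcal S$ in $\mathcal W_x$ into its orthogonal complement in $\mathcal H$. To show that $\Lambda_x$ is a contraction, we need only consider $f\perp\mathcal S$.

Write $f=\sum_jf_j(m,y_j)$, where $f_2,\dots,f_n$ have conditional mean zero given $m$ under $P_x$. Conditional independence makes the $f_j$ orthogonal, so $\sum_j\|f_j\|_x^2=\|f\|_x^2$. Regrouping $U$ gives
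\[
\Lambda_xf_j=\Ex_m[f_j(1+r_j)]+\sum_{i\neq j}\Ex_m[f_j(1+r_j)r_i]+\sum_{\substack{i<i'\\ i,i'\neq j}}\Ex_m[f_jr_ir_{i'}].
\]
The first term lies in $\mathcal S$. Call the sum of the other $\binom n2$ terms $\zeta_j$. These terms are mutually orthogonal. Each has mean zero in each of its variables $y_i$ (and $y_{i'}$), and depends on no other variable except $y_j$.

Recall that $\|f_j\|_x^2=\Ex[f_j^2(1+r_j)]$. By \eqref{eq:bessel} and \eqref{eq:r},
\begin{align*}
\big\|\Ex_m[f_j(1+r_j)r_i]\big\|^2&\leq\frac1R\,\Ex\big[f_j^2(1+r_j)^2\big]\leq\frac\kappa R\|f_j\|_x^2,\\
\big\|\Ex_m[f_jr_ir_{i'}]\big\|^2&\leq\frac1R\,\Ex\big[f_j^2r_{i'}^2\big]\leq\frac{t\kappa}R\|f_j\|_x^2 .
\end{align*}
The choice of $R$ therefore gives $\|\zeta_j\|^2\leq\|f_j\|_x^2/n$. Since $\Lambda_xf\perp\mathcal S$, it is the projection of $\sum_j\zeta_j$ onto $\mathcal S^\perp$. Hence
\[
\|\Lambda_xf\|\leq\sum_j\|\zeta_j\|\leq n^{-1/2}\sum_j\|f_j\|_x\leq\|f\|_x .
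\]

\head{The vectors.} For each $x$, embed $\mathcal W_x$ isometrically in $\mathcal H\oplus\bigoplus_{x'}\mathcal W_{x'}$ by
\[
f\mapsto\Lambda_xf\oplus(\mathbb{I}-\Lambda_x^*\Lambda_x)^{1/2}f,
\]
placing the second component in the summand labelled $x$. Let $\xi(x,m;j,y)$ be the image of the indicator of the event that Alice's outcome is $m$ and $y_j=y$.

The isometry gives (A1), and it gives (A2) for vectors with the same $x$. For different $x$, only the components in $\mathcal H$ can overlap. The component of $\xi(x,m;j,y)$ in $\mathcal H$ is supported on $\{y_j=y\}$, which gives the rest of (A2).

Summing the indicators over $y$ gives the indicator of $m$, whatever $j$ is. Summing over $m$ gives the indicator of $\{y_j=y\}$, which lies in $\mathcal S$. The map $\Lambda_x$ fixes this function and preserves its norm, so its second component vanishes and its image does not depend on $x$. This proves (A3) and completes the proof of Theorem 7. $\Box$

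\end{document}
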